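\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{asm}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathcal{K}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{A Dimension-Free Generalization Bound for\\ Online Variational Inference without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tempered Bayesian inference has small regret on every stream of bounded losses, convex or not, and the size of the model enters the bound only through a Kullback--Leibler (KL) divergence. Ch\'erief-Abdellatif, Alquier and Khan (2019) proved such a bound for variational inference with a convex objective, and argued that convexity should not be needed. We show that no deterministic Gaussian method can do without it, but that variational Bayes can, once its prior is centred at a random point. For arbitrary bounded measurable losses, solving one variational problem per round gives regret $\tilde O((1+\mathrm{KL})^{3/2}\sqrt T)$ against Gaussians whose variances lie between a fixed fraction of the prior variance and the prior variance. The bound does not depend on the dimension. It uses a convex function of the KL divergence as penalty; the usual tempered objective gives $\tilde O((1+\mathrm{KL})T^{3/4})$. Earlier guarantees for general non-convex losses with an optimization oracle are polynomial in the dimension. Our main tool is a dimension-free stability theorem for the global minimizer of a randomly centred non-convex problem.
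\end{abstract}

\section{Introduction}

The tempered posterior distribution is a remarkably robust way to learn from a stream of data. Over $T$ rounds, a draw from it performs as well as any fixed distribution $q$, up to $\sqrt{T\,\KL(q,\pi)}$, where $\KL(q,\pi)$ is the KL divergence to the prior \citep{cbl,audibert}. The losses may be non-convex, discontinuous and chosen by an adversary. The number of parameters plays no role. These features matter most for models such as neural networks, where the parameters can far outnumber the observations while the KL divergence remains moderate \citep{dr}.

For the same models the posterior is out of reach, and one turns to variational inference (VI), which replaces integration by optimization over a simple family. With i.i.d.\ data in the batch setting, the minimizer of the variational objective keeps a KL-type guarantee without any convexity \citep{arc,ar}. The online setting was studied by \citet{cak}, who obtained KL-type regret bounds when the expected loss is convex in the variational parameter. They argued, with the support of an experiment on a neural network, that such bounds should hold more generally. Does the online guarantee of Bayesian inference survive the passage from integration to optimization when the losses are not convex?

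We show that it does, at a polynomial price in the KL divergence and at no price in the dimension. We write the Gaussian prior as a mixture of narrower Gaussians, draw one of them, and run variational Bayes with that component as the prior. We analyze this method for all bounded measurable losses. Like the batch theory, the analysis assumes that the variational problem is solved globally, up to a small error. Two short examples show that the randomization cannot be dropped, and that the solver cannot be replaced by polynomially many evaluations of the losses.

\subsection{Related works}

The bounds of \citet{cak} were extended to other divergences by \citet{alquier21}, whose results for parametric approximations also use convexity. \citet{junohn} aggregate several Bayesian online learners. \citet{ohn} obtains fast rates on stochastic data for approximations that stay close to the exact posterior in Wasserstein distance. In our setting the data are adversarial and the posterior can be far from every Gaussian.

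Non-convex online learning is possible with an oracle that samples from the exact posterior \citep{krichene}. An optimization oracle is in general much weaker \citep{hk}. For Lipschitz losses on a bounded subset of $\R^d$, \citet{agh} showed that following the perturbed leader \citep{kv} has regret $\mathrm{poly}(d)\,T^{2/3}$, and \citet{sn} improved this to order $d^{3/2}\sqrt T$. These results apply to Gaussian variational objectives, but say nothing when $d\geq T$, however small the KL divergence is. Our method is also a perturbed leader. We remove the dimension by using that a variational objective is a Gaussian average, and not merely a Lipschitz function. Oracle-efficient learning is also possible against smoothed adversaries, see \citet{vbrs}; there it is the data that are random, whereas we put no condition on them.

Optimizing around a randomly drawn centre is not a new algorithmic idea. It appears as randomized maximum likelihood \citep{oliver}, randomize-then-optimize \citep{rto}, randomized priors \citep{osband} and anchored ensembles \citep{pearce}, and is usually motivated by the linear Gaussian case. \citet{dr} centre a PAC-Bayesian prior at the random initialization of a network. We know of no earlier dimension-free regret bound for such methods with arbitrary losses.

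Our proof borrows from several places. Bounding the stability of a perturbed leader by Gaussian integration by parts follows \citet{abernethy}. Uniform bounds obtained from Gaussian perturbations of a parameter follow \citet{cg}. The principle that a function with a small set of gradients behaves as if it had few variables comes from \citet{cd} and \citet{eldan}, and our projection step is a relative of the dual Sudakov inequality \citep{lt}. The stability of non-smooth monotone maps has also been studied in optimal transport, with dimension-dependent constants \citep{cdm}.

\section{Generalization Properties of Bayesian Inference without Convexity}

At each round $t=1,\dots,T$ the learner draws a decision $\hat\theta_t\in\R^d$, observes data $\mathcal D_t$, and pays $\ell_t(\hat\theta_t)=\ell(\mathcal D_t,\hat\theta_t)$. We make a single assumption on the losses.

\begin{asm}\label{asm}
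Each $\ell_t:\R^d\to[0,1]$ is measurable.
\end{asm}

The sequence of losses is arbitrary and fixed in advance; adaptive adversaries are covered in Section~\ref{sec:gen}. The prior is $\pi=\N(0,I_d)$, which represents any non-degenerate Gaussian prior after an affine change of variables. We assume $T\geq3$. We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $C$ for universal constants that may change from line to line. The regret against a distribution $q$ is
\[
\mathcal R_T(q)=\E\sum_{t=1}^T\ell_t(\hat\theta_t)-\E_{\theta\sim q}\sum_{t=1}^T\ell_t(\theta).
\]
Our benchmark is the following classical result, valid for any prior on any space \citep{cbl,audibert}.

\begin{thm}\label{thm:ewa}
If $\hat\theta_t$ is drawn from $p_t\propto\pi\exp(-\eta\sum_{i<t}\ell_i)$, then for every distribution $q$,
\[
\mathcal R_T(q)\leq\frac{\eta T}8+\frac{\KL(q,\pi)}\eta .
\]
\end{thm}

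There are two obstacles to a variational version of Theorem~\ref{thm:ewa}. The first is that a Gaussian cannot hedge between two distant modes. The following is a variant of the usual argument against deterministic learners, see for example \citet{sn}.

\begin{prop}\label{prop:det}
Let $d=1$. Suppose that $\hat\theta_t$ is drawn from a Gaussian, possibly of variance zero, that is a deterministic function of $\ell_1,\dots,\ell_{t-1}$. Then there are losses satisfying Assumption~\ref{asm} and $q=\N(\mu,1)$ with $\KL(q,\pi)=8$ such that $\mathcal R_T(q)\geq T/8$.
\end{prop}

This applies to the Gaussian versions of the three algorithms of \citet{cak}, with exact gradients and any step sizes. It also applies to exact minimization of the variational objective over all past data. The second obstacle is that a good region of parameters can be hard to find.

\begin{prop}\label{prop:query}
Consider a randomized algorithm that accesses the losses only by evaluating them at no more than $4^{d-1}$ points in total, its decisions included. Then there are losses satisfying Assumption~\ref{asm} and $q=\N(\mu,I_d)$ with $\KL(q,\pi)\leq32d$ such that $\mathcal R_T(q)\geq T/2$.
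\end{prop}

We therefore allow the learner to randomize, and we give it a solver for variational problems. All proofs are in the appendix.

\section{Online Variational Inference with a Random Prior}

Fix $\alpha\in(0,1/2]$. We use the variational family $q_m=\N(m,\alpha I_d)$, $m\in\R^d$, and write $\bar L_t(m)=\E_{\theta\sim q_m}[\ell_t(\theta)]$.

\subsection{Anchored Variational Bayes}

The prior is a mixture of members of the family: $\pi=\E[q_z]$ for $z\sim\N(0,(1-\alpha)I_d)$. We call $z$ the anchor. Tempered variational Bayes with prior $q_z$ solves
\begin{equation}\label{eq:plain}
\min_{m\in\R^d}\bigg\{\sum_{i<t}\bar L_i(m)+\frac{\KL(q_m,q_z)}\eta\bigg\},
\qquad \KL(q_m,q_z)=\frac{|m-z|^2}{2\alpha}.
\end{equation}
Each solution is one Gaussian, but its average over the anchor can have many modes. This is how the method escapes Proposition~\ref{prop:det}.

\subsection{A Soft Budget on the KL Divergence}

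The solution of \eqref{eq:plain} can have a KL divergence as large as $\eta T$, and our stability bound deteriorates with this quantity. To keep it near a budget $K$, we use the penalty
\[
\Omega_K(s)=K(e^{s/K}-1),\qquad\Omega_\infty(s)=s.
\]
It lies between $s$ and $2s$ for $0\leq s\leq K$. For finite $K$ we also randomize the temperature by a bounded factor. This gives Algorithm~\ref{algo}, which reduces to \eqref{eq:plain} when $K=\infty$.

\begin{algorithm}[t]
\caption{Anchored Variational Bayes (AVB)}\label{algo}
\begin{description}
\item[Input] Variance $\alpha\in(0,1/2]$, learning rate $\eta>0$, budget $K\in(0,\infty]$.
\item[For] $t=1,\dots,T$,
\begin{description}
\item[1.] Draw independently $z\sim\N(0,(1-\alpha)I_d)$ and $u$ uniform on $[0,1]$. If $K=\infty$, set $u=0$.
\item[2.] Compute $\displaystyle m_t\in\argmin_m\Big\{\sum_{i<t}\bar L_i(m)+\frac{e^u}\eta\,\Omega_K\big(\KL(q_m,q_z)\big)\Big\}$.
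\item[3.] Draw $\hat\theta_t\sim q_{m_t}$, observe $\mathcal D_t$ and pay $\ell_t(\hat\theta_t)$.
\end{description}
\end{description}
\end{algorithm}

\subsection{Example: Neural Networks}

Let $\theta$ be the weights of a network of any width and depth, and let $\ell_t$ be its 0--1 loss on the $t$-th example. Then $z$ is a Gaussian initialization, and \eqref{eq:plain} trains the network under Gaussian weight noise, with weight decay towards the initialization. The bounds below depend on how far the weights must move from $z$ to fit the stream, and not on the number of weights.

\section{Generalization Bounds for Anchored VI}

Our main result has the form of Theorem~\ref{thm:ewa}. The comparator is a random centre $X$, which may depend on the anchor in any way.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm} hold. Let $\eta\in[1/T,1/2]$ and $K\in[\log T,\infty]$. Put $K_*=K\log(1+\eta T/K)$, with $K_*=\eta T$ if $K=\infty$. For every pair of random vectors $(X,z)$ with $z\sim\N(0,(1-\alpha)I_d)$, AVB satisfies
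\[
\E\sum_{t=1}^T\ell_t(\hat\theta_t)\leq\E\sum_{t=1}^T\bar L_t(X)
+C\eta T(K_*+\log T)^2\log^4T+\frac e\eta\,\E\,\Omega_K\big(\KL(q_X,q_z)\big).
\]
If the objective in Step 2 is only minimized up to an additive error $\Delta$, the bound holds with an additional term $T\Delta$.
\end{thm}

\subsection{Bounds with a Budget}

Suitable choices of $X$ give bounds against Gaussians with full covariance matrices, and under a prior mass condition.

\begin{cor}\label{cor:budget}
Run AVB with a finite $K\geq\log T$ and $\eta=1/(\sqrt{KT}\log^3T)$.
\begin{enumerate}
\item[(i)] If $q=\N(\mu,\Sigma)$ with $\alpha I_d\preceq\Sigma\preceq I_d$ and $8\KL(q,\pi)+2\log T\leq\alpha K$, then
\[
\mathcal R_T(q)\leq CK^{3/2}\sqrt T\log^3T.
\]
\item[(ii)] If $A\subset\R^d$ is closed, $\mathbb P(z\in A)\geq e^{-\kappa}$ and $2\kappa+2\log T\leq\alpha K$, then
\[
\E\sum_{t=1}^T\ell_t(\hat\theta_t)\leq\sup_{m\in A}\sum_{t=1}^T\bar L_t(m)+CK^{3/2}\sqrt T\log^3T.
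\]
\end{enumerate}
\end{cor}

Neither $\alpha$ nor $K$ has to be known in advance.

\begin{cor}\label{cor:adapt}
There is an algorithm that solves $O(\log^2T)$ variational problems per round and satisfies, simultaneously for all $q=\N(\mu,\Sigma)$ with $0\prec\Sigma\preceq I_d$,
\[
\mathcal R_T(q)\leq C\left(\frac{\KL(q,\pi)+\log T}{\lambda_{\min}(\Sigma)}\right)^{3/2}\sqrt T\log^3T.
\]
\end{cor}

\subsection{Bounds for the Usual Objective}

Without a budget we get a slower rate, but the bound is linear in the KL divergence and covers comparators that are far from Gaussian.

\begin{cor}\label{cor:plain}
Run AVB with $K=\infty$ and $\eta=T^{-3/4}/\log T$. For every distribution $\rho$ on $\R^d$, the convolution $q=\rho*\N(0,\alpha I_d)$ satisfies
\[
\mathcal R_T(q)\leq C\left(1+\frac{\KL\big(\rho,\N(0,(1-\alpha)I_d)\big)}\alpha\right)T^{3/4}\log T.
\]
For $q=\N(\mu,\Sigma)$ with $\alpha I_d\preceq\Sigma\preceq I_d$, the divergence in this bound can be replaced by $\KL(q,\pi)$.
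\end{cor}

\subsection{Stability of the Variational Solution}

Theorem~\ref{thm:main} follows from a statement about a single optimization problem, which we give in units where the variational variance is one. Let $z\sim\N(0,I_d)$ and let $u$ be as in Algorithm~\ref{algo}. For a bounded Lipschitz function $V$, put
\[
m(V)=\argmin_m\big\{V(m)+e^u\,\Omega_K(|m-z|^2/2)\big\}.
\]
The minimizer is almost surely unique, as we check in the appendix.

\begin{thm}\label{thm:stab}
Let $f(m)=\E_{\theta\sim\N(m,I_d)}[\ell(\theta)]$, where $\ell:\R^d\to[0,1]$ is measurable. Let $\eta>0$ and let $V$ be Lipschitz, with $V$ and $V+\eta f$ taking values in $[0,R]$. Let $r<\infty$ satisfy $4\leq r\leq6K$ and $\Omega_K(r^2/8)\geq R+1$. Then for every integer $L\geq1$,
\[
\E f\big(m(V)\big)-\E f\big(m(V+\eta f)\big)\leq C\big(\eta\,r^4L^4+r2^{-L}+Le^{-r^2}\big).
\]
\end{thm}

The bound depends neither on $d$ nor on the Lipschitz constant of $V$. \citet{agh} and \citet{sn} bound the distance between the two minimizers, one coordinate at a time. We do not bound this distance. We allow the minimizer to jump, and show that $f$ hardly sees the jumps.

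The argument has three parts. First, Gaussian integration by parts bounds the total squared size of the jumps as seen through a monotone map with a small range. Second, the derivatives of $f$ near the anchor form a set of Gaussian width $O(r)$. This yields, at each precision $\varepsilon$, a monotone map that determines $f$ up to $O(\varepsilon)$ and whose squared jumps have total size $O(r^4/\varepsilon^2)$. Third, we compare Taylor approximations of $f$ at consecutive precisions, so that the factor $\varepsilon^{-2}$ cancels. What remains bounds the jumps of each derivative of $f$ by the \emph{square root} of those of the next derivative. This recursion has a dimension-free solution.

\subsection{Generalization}\label{sec:gen}

Suppose that the data are i.i.d., and let $\mathcal E_*(\theta)=\E[\ell(\mathcal D,\theta)]$. Let $\bar\theta_T$ be chosen uniformly among the decisions of the algorithm of Corollary~\ref{cor:adapt}. The online-to-batch conversion of Appendix~\ref{app:otb} gives
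\[
\E[\mathcal E_*(\bar\theta_T)]\leq\inf_{q=\N(\mu,\Sigma),\ 0\prec\Sigma\preceq I_d}
\left\{\E_{\theta\sim q}[\mathcal E_*(\theta)]+C\left(\frac{\KL(q,\pi)+\log T}{\lambda_{\min}(\Sigma)}\right)^{3/2}\frac{\log^3T}{\sqrt T}\right\}.
\]

The bounds for AVB also hold when $\ell_t$ is chosen as a function of the earlier decisions. Since the anchor is redrawn at each round, the conditional law of $\hat\theta_t$ is a deterministic function of $\ell_1,\dots,\ell_{t-1}$. Theorem~\ref{thm:main} thus bounds the sum of the conditional expected losses along every realized sequence. By the Azuma--Hoeffding inequality, the realized loss exceeds this sum by at most $\sqrt{Tx/2}$ with probability at least $1-e^{-x}$.

Finally, Assumption~\ref{asm} is preserved under composition with any measurable map. The results therefore apply to priors and families that are images of Gaussian ones, with the KL divergence computed before the map. For example, taking coordinatewise signs of $\N(\mu,I_d)$ gives every product distribution of full support on $\{-1,1\}^d$, with complexity $|\mu|^2/2$.

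\section{Conclusion}

We proved that variational Bayes with a randomly centred prior has a dimension-free regret bound for all bounded losses. Convexity is therefore not needed for online VI to generalize, although the deterministic Gaussian algorithms do fail without it.

Our bounds fall short of Theorem~\ref{thm:ewa} in two ways. The KL divergence appears with exponent $3/2$ instead of $1/2$, and small variances of the comparator cost a polynomial factor instead of a logarithmic one. We do not know the best exponent, nor whether the usual objective \eqref{eq:plain} attains the rate $\sqrt T$. The algorithm also keeps all past data, and it would be interesting to identify non-convex models for which a streaming update suffices.

\appendix
\section{Appendix}

\subsection{Online-to-batch conversion}\label{app:otb}

With i.i.d.\ data, $\hat\theta_t$ is independent of $\mathcal D_t$, so $\E\ell_t(\hat\theta_t)=\E\mathcal E_*(\hat\theta_t)$. Hence $\E\mathcal E_*(\bar\theta_T)=T^{-1}\E\sum_t\ell_t(\hat\theta_t)$. It remains to average the regret bound for a fixed $q$ over the data. Since $\bar\theta_T$ is a random decision and not an average of decisions, convexity is not used.

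\subsection{Tools for the proofs}

We use four standard facts; see \citet{blm} for the first two. Let $g\sim\N(0,I_d)$ and $P_s\ell(m)=\E\ell(m+\sqrt s\,g)$.

\begin{enumerate}
\item[(T1)] For distributions $q,q'$ and a measurable $h\geq0$, we have $\E_qh\leq\KL(q,q')+\log\E_{q'}e^h$.

\item[(T2)] For Lipschitz $h$, $\Var h(g)\leq\E|\nabla h(g)|^2$. If $h$ is $1$-Lipschitz, each of the two events $\pm(h(g)-\E h(g))\geq a$ has probability at most $e^{-a^2/2}$ for $a\geq0$.

\item[(T3)] If $|\ell|\leq1$, then $|\nabla^nP_s\ell|\leq\sqrt{n!}\,s^{-n/2}$. Indeed $\nabla^nP_s\ell(m)=s^{-n/2}\E[\ell(m+\sqrt s\,g)H_n(g)]$, where the Hermite tensor $H_n$ satisfies $\E(S\cdot H_n(g))^2=n!\,|S|^2$ for every symmetric tensor $S$.

\item[(T4)] Let $y(m)$ be the Euclidean projection of $m$ on a closed convex set, and $v(m)=m-y(m)$. Then $v(m)\cdot(y'-y(m))\leq0$ for every $y'$ in the set. Consequently $y$ and $v$ are $1$-Lipschitz, and $|v(m)-v(m')|^2\leq(v(m)-v(m'))\cdot(m-m')$.
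\end{enumerate}

We also use repeatedly that $X^2\leq a+bX$ implies $X\leq\sqrt a+b$ for finite $X,a,b\geq0$.

\begin{lemma}\label{lem:pac}
Let $\Psi(\theta,\xi)\geq0$ be measurable. Suppose that for each $\theta$ it is $1$-Lipschitz in $\xi$, and that $\E\Psi(\theta,\xi)^2\leq1$ for $\xi\sim\N(0,I_d)$. Then, with probability at least $1-3e^{-r^2}$ over $\xi$,
\[
\sup_{|v|\leq r+1}\E_{\theta\sim\N(v,I_d/2)}\Psi(\theta,\xi)\leq4r+3 .
\]
\end{lemma}

\begin{proof}
By (T2), $\E_\xi\exp((\Psi-1)_+^2/4)\leq2$. Since $\Psi^2\leq2+2(\Psi-1)_+^2$, we get $\E_\xi e^{\Psi^2/8}\leq2e^{1/4}\leq3$. By Fubini's theorem and Markov's inequality, $\E_{\theta\sim\N(0,I_d/2)}e^{\Psi^2/8}\leq e^{r^2}$ with the stated probability. On this event (T1) gives $\E_{\theta\sim\N(v,I_d/2)}\Psi^2\leq8(|v|^2+r^2)\leq(4r+3)^2$ for all $|v|\leq r+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}

Write $\delta=m-z$ and $c(\delta)=e^u\Omega_K(|\delta|^2/2)$. Then
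\[
\nabla c(\delta)=\lambda(\delta)\,\delta,\qquad\lambda(\delta)=\exp\big(u+|\delta|^2/(2K)\big)\geq1 .
\]
The value $Q(z)=\min_\delta\{V(z+\delta)+c(\delta)\}$ is Lipschitz, hence differentiable almost everywhere. Any minimizer $m$ at $z$ satisfies $Q(z')\leq V(m)+c(m-z')$, with equality at $z'=z$. At a point of differentiability this forces $\nabla Q(z)=-\nabla c(m-z)$. As $c$ is strictly convex, the minimizer is unique there. The same holds for $V+\eta f$.

\subsubsection*{Step 1: scales and a good event}

Put $b_n=2^{n+1}\sqrt{(n+1)!}$ and $\gamma_n=b_{n+1}/b_n=2\sqrt{n+2}$. Define the tensor-valued functions
\[
\Phi_s^n=\nabla^nP_s\ell/b_n\qquad(n\geq0),
\]
so that $f=2\Phi_1^0$. We view the derivative $D\Phi_s^n(m)$ as a linear map on $\R^d$. By (T3), $|\Phi_1^n|\leq1$ and
\begin{equation}\label{eq:hs}
\sum_{n\geq0}|D\Phi_s^n(m)|^2\leq\sum_{n\geq0}2^{-(n+1)}=1\qquad\text{for all }s\geq1/2,\ m\in\R^d.
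\end{equation}

We now reveal the anchor in stages. Let $\tau_k=2^{-k}$ for $0\leq k\leq L$. Let $\sigma_k^2=\tau_k^2-\tau_{k+1}^2$ for $k<L$, and $\sigma_L=\tau_L$. Let $\omega=(g_0,\dots,g_L)$ consist of independent $\N(0,I_d)$ vectors, independent of $u$, and set
\[
z=\sum_{j=0}^L\sigma_jg_j,\qquad z_k=\sum_{j<k}\sigma_jg_j,\qquad\xi_k=\frac{z-z_k}{\tau_k}.
\]
Then $z$ and $\xi_k$ are standard Gaussian, and $\xi_k$ is independent of $z_0,\dots,z_k$. Define
\[
F_k^n(v)=\Phi^n_{1+\tau_k^2}(z_k+v),\qquad A_k^n(v)=DF_k^n(v),\qquad
N_k(y)=\sup_{n\geq0,\ |v|\leq r}|A_k^n(v)y|.
\]
These objects depend on $\omega$ only through $z_k$. By \eqref{eq:hs}, $A_k^n(v)$ has operator norm at most one, and $N_k$ is a seminorm. By the symmetry of derivative tensors,
\begin{equation}\label{eq:second}
|D^2F_k^n(v)[y,y']|\leq\gamma_n\,|A_k^{n+1}(v)y|\,|y'|.
\end{equation}

\begin{lemma}\label{lem:good}
There is a $1$-Lipschitz function $\chi(\omega)\in[0,1]$ with $\E[1-\chi]\leq9(L+1)e^{-r^2}$ such that, whenever $\chi(\omega)>0$, the following hold for all $0\leq k\leq L$:
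\begin{align}
N_j(\xi_k)&\leq5r&&\text{for }j\in\{k-1,k\},\ j\geq0,\label{eq:g1}\\
|\Phi_1^n(z+v)-F_k^n(v)|&\leq5r\tau_k&&\text{for }n\geq0,\ |v|\leq r.\label{eq:g2}
\end{align}
\end{lemma}

\begin{proof}
Condition on $z_0,\dots,z_k$ and apply Lemma~\ref{lem:pac}, with $\xi=\xi_k$, to the functions
\begin{align*}
\Psi_j(\theta,\xi)&=\Big(\sum_n\big|D\Phi^n_{1/2+\tau_j^2}(z_j+\theta)\,\xi\big|^2\Big)^{1/2},\\
\Psi(\theta,\xi)&=\frac1{\tau_k}\Big(\sum_n\big|\Phi^n_{1/2}(z_k+\theta+\tau_k\xi)-\Phi^n_{1/2+\tau_k^2}(z_k+\theta)\big|^2\Big)^{1/2}.
\end{align*}
They are $1$-Lipschitz in $\xi$ by \eqref{eq:hs}. Their second moments are at most one by \eqref{eq:hs}, combined for $\Psi$ with the variance bound in (T2) for each coordinate. Averaging over $\theta\sim\N(v,I_d/2)$ turns $\Phi_s^n(\cdot+\theta)$ into $\Phi^n_{s+1/2}(\cdot+v)$. By Jensen's inequality and a union bound, there is thus a set $\mathcal G$ of probability at least $1-9(L+1)e^{-r^2}$ on which
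\[
|A_j^n(v)\xi_k|\leq4r+3,\qquad|\Phi_1^n(z+v)-F_k^n(v)|\leq(4r+3)\tau_k
\]
for all $k,j,n$ as in the statement and all $|v|\leq r+1$.

Let $\chi(\omega)=(1-\mathrm{dist}(\omega,\mathcal G))_+$. If $\chi(\omega)>0$, there is $\omega'\in\mathcal G$ with $|z_j-z_j'|\leq1$ and $|\xi_j-\xi_j'|\leq1$ for all $j$. For $|v|\leq r$, write $z_j+v=z_j'+v'$ with $|v'|\leq r+1$, and use the bounds at $(\omega',v')$. By \eqref{eq:hs}, replacing $\xi_k'$ by $\xi_k$ costs at most $1$ in the first bound and $\tau_k$ in the second. Finally $4r+4\leq5r$.
\end{proof}

We call a pair $(\omega,m)$ \emph{admissible} if $\chi(\omega)>0$ and $|m-z|\leq r$.

\subsubsection*{Step 2: a measure on the jumps}

To differentiate the minimizer, we approximate it by a Gibbs distribution. Let $\psi(\delta)=(r^2-|\delta|^2)_+^2$. For $t\in[0,\eta]$ and $\beta>0$, let $\langle\cdot\rangle_t$ denote the average over $m$, or over two independent copies $m,m'$, under the density proportional to
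\[
\psi(m-z)\exp\big(-\beta\,[V(m)+tf(m)+c(m-z)]\big).
\]
We write $\Cov_t$ and $\Var_t$ for the corresponding covariance and variance. In the rest of this proof, $\E$ is the expectation over $(\omega,u)$.

The bracket in the exponent is at least $R+1$ for $|\delta|\geq r/2$. It is at most $R+1/2$ on a ball around $\delta=0$ whose radius does not depend on $(z,u,t)$. For $|\delta|\leq r/2$ we have $|\nabla\psi|/\psi\leq8/(3r)\leq2/3$. As $\nabla\psi$ is bounded, it follows that for all large $\beta$,
\begin{equation}\label{eq:barrier}
\langle|\nabla\psi|/\psi\rangle_t\leq1\qquad\text{for all }z,u,t.
\end{equation}
How large $\beta$ must be depends on $d$. This is harmless, because no bound below depends on $\beta$. The minimizers lie in $\{|\delta|<r/2\}$, so Laplace's principle gives
\begin{equation}\label{eq:laplace}
\lim_{\beta\to\infty}\langle f\rangle_t=f(m(V+tf))\quad\text{almost surely, for }t\in\{0,\eta\}.
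\end{equation}

Fix $\beta$ satisfying \eqref{eq:barrier}, and fix $t$ until Step 5. For two copies $m,m'$, write $\lambda=\lambda(\delta)$, $\lambda'=\lambda(\delta')$ and
\[
x=m-m',\qquad\bar\lambda=\frac{\lambda+\lambda'}2,\qquad p=\frac{\lambda-\lambda'}{\bar\lambda}\cdot\frac{\delta+\delta'}2 .
\]
Then $\nabla c(\delta)-\nabla c(\delta')=\bar\lambda(x+p)$. Define a finite measure $\nu$ on the tuples $(\omega,u,m,m',\zeta)$ by
\[
\int Y\,d\nu=\frac\beta2\,\E\Big[\chi\Big\langle\bar\lambda\int_0^1Y\,d\zeta\Big\rangle_t\Big],
\qquad\|Y\|^2=\int|Y|^2\,d\nu .
\]
Under $\nu$, a function $W$ of the parameter is always evaluated at the point $m_\zeta=m'+\zeta x$, and $\dot W$ denotes $\frac d{d\zeta}W(m_\zeta)$. For locally Lipschitz $W$, this derivative exists for almost every $\zeta$ and integrates to $W(m)-W(m')$. The pair $(\omega,m_\zeta)$ is admissible $\nu$-almost everywhere. For real-valued $W$, the inequality $\bar\lambda\geq1$ gives
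\begin{equation}\label{eq:var}
\beta\,\E[\chi\Var_tW]=\frac\beta2\,\E\big[\chi\langle(W(m)-W(m'))^2\rangle_t\big]\leq\|\dot W\|^2.
\end{equation}

\begin{lemma}\label{lem:p}
$\|p\|\leq5r$.
\end{lemma}

\begin{proof}
If $K=\infty$ then $p=0$. Otherwise let $s=|\delta|^2/2$ and $s'=|\delta'|^2/2$. Since $\partial_uc=c=K(\lambda-e^u)$,
\[
-\partial_u\langle s\rangle_t=\beta\Cov_t(s,c)=\frac{\beta K}2\langle(s-s')(\lambda-\lambda')\rangle_t.
\]
Moreover $|\lambda-\lambda'|/\bar\lambda=2\tanh(|s-s'|/(2K))\leq|s-s'|/K$, so that $\bar\lambda|p|^2\leq r^2(s-s')(\lambda-\lambda')/K$. We integrate over $u\in[0,1]$ and use $0\leq s\leq r^2/2$. This gives $\|p\|^2\leq r^4/(2K^2)\leq18r^2$.
\end{proof}

\begin{lemma}\label{lem:ibp}
Let $W:\R^d\to\R^d$ be continuous and depend on the randomness only through $z_0,\dots,z_k$. Suppose that on admissible pairs $W$ is Lipschitz in $m$ with a deterministic constant, $|W(m)|\leq M_0$ and $\xi_k\cdot W(m)\leq M_1$, where $M_0,M_1\geq0$. Then
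\[
\int(x+p)\cdot\dot W\,d\nu\leq\frac{M_1+3M_0}{\tau_k}.
\]
\end{lemma}

\begin{proof}
The left-hand side equals
\[
\frac\beta2\,\E\big[\chi\big\langle(W(m)-W(m'))\cdot(\nabla c(\delta)-\nabla c(\delta'))\big\rangle_t\big]=\beta\,\E[\chi\tr\Cov_t(W,\nabla c)].
\]
Differentiating the Gibbs density in $z$, with the function $W$ held fixed, gives
\[
\beta\tr\Cov_t(W,\nabla c)=\dv_z\langle W\rangle_t+\tr\Cov_t(W,\nabla\psi/\psi).
\]
By \eqref{eq:barrier}, the last term is at most $2M_0$ when $\chi>0$.

For $a\in\R^d$, consider the shift that adds $(\sigma_j/\tau_k)a$ to $g_j$ for each $j\geq k$. It has length $|a|$, fixes $z_0,\dots,z_k$, and moves $\xi_k$ by $a$ and $z$ by $\tau_ka$. Gaussian integration by parts along these shifts gives
\[
\tau_k\,\E[\chi\dv_z\langle W\rangle_t]=\E[(\chi\xi_k-\nabla_a\chi)\cdot\langle W\rangle_t]\leq M_1+M_0 .
\]
Here $\chi\langle W\rangle_t$ is bounded and Lipschitz along the shifts, $|\nabla_a\chi|\leq1$, and $\nabla_a\chi=0$ almost everywhere on $\{\chi=0\}$. Since $\tau_k\leq1$, the lemma follows.
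\end{proof}

\subsubsection*{Step 3: the part of the parameter that is visible at each scale}

Let $\varepsilon_k=10r\tau_k$. Let $y_k(m)$ be the Euclidean projection of $m-z_k$ on the closed convex set $\{y:N_k(y)\leq\varepsilon_k\}$, and put
\[
v_k(m)=m-z_k-y_k(m),\qquad G_k^n(m)=F_k^n(v_k)+A_k^n(v_k)\,y_k .
\]
Thus $y_k$ is the part of the displacement that the derivatives of $f$ cannot see at precision $\varepsilon_k$, and $G_k^n$ is a first-order Taylor approximation from the remaining part $v_k$. As functions of $m$, they depend on the randomness only through $z_k$.

\begin{lemma}\label{lem:proj}
On admissible pairs, $|v_k|\leq r$ and $|G_k^n(m)-\Phi_1^n(m)|\leq3\varepsilon_k$. Moreover
\begin{equation}\label{eq:vdot}
\varepsilon_k\|\dot v_k\|\leq60r^2,\qquad\text{and}\qquad
\dot G_k^n=A_k^n(v_k)x+e_k^n\quad\text{with}\quad\|e_k^n\|\leq60\gamma_nr^2 .
\end{equation}
\end{lemma}

\begin{proof}
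We have $y_k=\delta+\tau_k\xi_k-v_k$. By \eqref{eq:g1}, both $\tau_k\xi_k$ and $2\tau_k\xi_k$ belong to the convex set. Using them as $y'$ in (T4) gives, respectively,
\[
|v_k|^2\leq v_k\cdot\delta,\qquad\tau_k\,\xi_k\cdot v_k\leq v_k\cdot\delta-|v_k|^2 .
\]
Hence $|v_k|\leq r$ and $\xi_k\cdot v_k\leq r^2/(4\tau_k)$.

The segment from $v_k$ to $\delta$ lies in the ball of radius $r$. Therefore
\[
|F_k^n(v_k)-F_k^n(\delta)|\leq N_k(\delta-v_k)=N_k(y_k-\tau_k\xi_k)\leq3\varepsilon_k/2 .
\]
Also $|A_k^n(v_k)y_k|\leq\varepsilon_k$, and $|F_k^n(\delta)-\Phi_1^n(m)|\leq\varepsilon_k/2$ by \eqref{eq:g2}. The three bounds add up to $3\varepsilon_k$.

By (T4), $|\dot v_k|^2\leq x\cdot\dot v_k$. Lemma~\ref{lem:ibp} with $W=v_k$, Lemma~\ref{lem:p} and $r\geq4$ give
\[
\|\dot v_k\|^2\leq\frac{r^2}{4\tau_k^2}+\frac{3r}{\tau_k}+\|p\|\,\|\dot v_k\|\leq\frac{r^2}{\tau_k^2}+5r\|\dot v_k\|.
\]
So $\|\dot v_k\|\leq6r/\tau_k$, which is the first claim in \eqref{eq:vdot}. Finally $\dot v_k+\dot y_k=x$, so the chain rule gives the second claim with $e_k^n=D^2F_k^n(v_k)[y_k,\dot v_k]$. Indeed $|e_k^n|\leq\gamma_n\varepsilon_k|\dot v_k|$ by \eqref{eq:second}.
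\end{proof}

\subsubsection*{Step 4: a recursion on the order of the derivative}

Define $J_n=\max_{0\leq k\leq L}\|A_k^n(v_k)x\|$.

\begin{lemma}\label{lem:rec}
$J_0\leq CL^2r^2$.
\end{lemma}

\begin{proof}
Fix $n$ and $k$, and let all objects with index $-1$ be zero. Put
\[
h=G_k^n-G_{k-1}^n,\qquad w=A_k^n(v_k)-A_{k-1}^n(v_{k-1}),\qquad e=e_k^n-e_{k-1}^n .
\]
By Lemma~\ref{lem:proj}, $\dot h=wx+e$ and $\|e\|\leq120\gamma_nr^2$. On admissible pairs we have
\[
|h|\leq9\varepsilon_k,\qquad|w|_{\rm op}\leq2,\qquad|w\xi_k|\leq10r .
\]
The first bound follows from $|h|\leq3\varepsilon_k+3\varepsilon_{k-1}$ for $k\geq1$, and from $|h|\leq3\varepsilon_0+1$ for $k=0$. The last one follows from \eqref{eq:g1}.

We apply Lemma~\ref{lem:ibp} to the vector field $W=w^\top h$, with $M_0=18\varepsilon_k$ and $M_1=90r\varepsilon_k$. The Lipschitz condition holds by \eqref{eq:second} and (T4). Since $\varepsilon_k/\tau_k=10r$, we get
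\[
\int\Big\{\big(w(x+p)\big)\cdot(wx+e)+\big(\dot w(x+p)\big)\cdot h\Big\}\,d\nu\leq Cr^2 .
\]
By \eqref{eq:second},
\[
|\dot w(x+p)|\leq\gamma_n\sum_{j\in\{k-1,k\}}|\dot v_j|\,\big(|A_j^{n+1}(v_j)x|+|p|\big).
\]
Let $X=\|wx\|$. The Cauchy--Schwarz inequality yields
\[
X^2\leq Cr^2+X\|e\|+2\|p\|(X+\|e\|)+9\gamma_n(J_{n+1}+\|p\|)\sum_{j\in\{k-1,k\}}\varepsilon_k\|\dot v_j\|.
\]
By \eqref{eq:vdot}, the last sum is at most $120r^2$, whatever the scale $k$. With Lemma~\ref{lem:p}, we obtain $X^2\leq C\gamma_nr^2(X+r+J_{n+1})$, and so
\[
X\leq C\big(\gamma_nr^2+r\sqrt{\gamma_nJ_{n+1}}\big).
\]
Each $A_k^n(v_k)$ is a sum of at most $L+1$ increments $w$. Therefore
\[
J_n\leq CL\big(\gamma_nr^2+r\sqrt{\gamma_nJ_{n+1}}\big)\qquad\text{for all }n\geq0 .
\]
Let $J=\sup_nJ_n/\gamma_n$. It is finite, because $J_n\leq\|x\|$, $|x|\leq2r$ and $\nu$ is a finite measure. As $\gamma_{n+1}\leq2\gamma_n$, the recursion gives $J\leq CL(r^2+r\sqrt J)$. Hence $\sqrt J\leq CLr$, and $J_0\leq\gamma_0J\leq CL^2r^2$.
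\end{proof}

\subsubsection*{Step 5: conclusion}

Let $\tilde f=2G_L^0$. Neither $\tilde f$ nor $\chi$ depends on $t$. By Lemma~\ref{lem:proj}, $|\tilde f-f|\leq6\varepsilon_L$ on admissible pairs. By \eqref{eq:var}, \eqref{eq:vdot} and Lemma~\ref{lem:rec}, for every $t\in[0,\eta]$,
\[
\beta\,\E[\chi\Var_t\tilde f]\leq4(J_0+\|e_L^0\|)^2\leq H,\qquad H=CL^4r^4 .
\]
Since $\partial_t\langle\cdot\rangle_t=-\beta\Cov_t(\cdot,f)$, we have
\[
S:=\E[\langle f\rangle_0-\langle f\rangle_\eta]=\int_0^\eta\beta\,\E\Var_tf\,dt\geq0 .
\]
In the same way, by the Cauchy--Schwarz inequality,
\[
\E\big[\chi(\langle\tilde f\rangle_0-\langle\tilde f\rangle_\eta)\big]=\int_0^\eta\beta\,\E[\chi\Cov_t(\tilde f,f)]\,dt\leq\sqrt{\eta HS}.
\]
As $0\leq f\leq1$, it follows that $S\leq\E[1-\chi]+12\varepsilon_L+\sqrt{\eta HS}$. Using $\sqrt{\eta HS}\leq(\eta H+S)/2$, we get
\[
S\leq\eta H+240\,r2^{-L}+18(L+1)e^{-r^2}.
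\]
Letting $\beta\to\infty$, \eqref{eq:laplace} and dominated convergence complete the proof. \qed

\subsection{Other proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide all parameters by $\sqrt\alpha$. The variational variance becomes one, and the anchor variance becomes $(1-\alpha)/\alpha\geq1$. The anchor is thus the sum of a standard Gaussian vector and an independent vector. Conditioning on the latter and translating, we see that Theorem~\ref{thm:stab} also holds for this anchor.

Take $R=\eta T\geq1$, $r^2=16(K_*+\log T)$ and $L=\lceil\log_2T\rceil$. Then $r\geq4$. By convexity, $\Omega_K(r^2/8)\geq2\Omega_K(K_*)=2R\geq R+1$. For finite $K$ we have $K_*\leq K\log T\leq K^2$, so $r^2\leq32K^2$ and $r\leq6K$. Since $\eta\geq1/T$, the bound of Theorem~\ref{thm:stab} is at most
\[
B=C\eta(K_*+\log T)^2\log^4T .
\]

Let $V_t=\eta\sum_{i<t}\bar L_i$, which is Lipschitz by (T3), so that $m_t=m(V_t)$. The expected loss $\E\ell_t(\hat\theta_t)=\E\bar L_t(m_t)$ is unchanged if the same $(z,u)$ is used in all rounds, and we assume that it is. Let $Q_t$ be the minimum of $V_t+c(\cdot-z)$. Then $Q_1=0$ and $Q_{t+1}\geq Q_t+\eta\bar L_t(m_{t+1})$. Hence
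\[
\eta\sum_{t=1}^T\bar L_t(m_{t+1})\leq Q_{T+1}\leq\eta\sum_{t=1}^T\bar L_t(X)+e\,\Omega_K\big(\KL(q_X,q_z)\big).
\]
Theorem~\ref{thm:stab} with $V=V_t$ and $f=\bar L_t$ gives $\E[\bar L_t(m_t)-\bar L_t(m_{t+1})]\leq B$. Summing over $t$ proves the first claim.

Now let $\hat m_t$ minimize the objective of Step 2 up to $\Delta$. Put $f=1-\bar L_t$ and $m^+=m(V_t+\eta f)$. Then
\[
\eta f(m^+)-\eta f(\hat m_t)\leq V_t(\hat m_t)+c(\hat m_t-z)-V_t(m^+)-c(m^+-z)\leq\eta\Delta .
\]
So $\bar L_t(\hat m_t)\leq\bar L_t(m^+)+\Delta$. Theorem~\ref{thm:stab} for this $f$ gives $\E\bar L_t(m^+)\leq\E\bar L_t(m_t)+B$, which proves the second claim.
\end{proof}

In the corollaries, the stated bounds exceed $T$ whenever the prescribed $\eta$ is below $1/T$. We may therefore assume that Theorem~\ref{thm:main} applies.

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
Suppose that $|X-z|^2\leq2\alpha K$ with probability at least $1-1/T$. Replace $X$ by $z$ on the complementary event. This changes $\E\sum_t\bar L_t(X)$ by at most one, and makes the penalty at most $\Omega_K(K)\leq2K$. Since $K_*\leq K\log T$, Theorem~\ref{thm:main} gives, for the original $X$,
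\[
\E\sum_t\ell_t(\hat\theta_t)-\E\sum_t\bar L_t(X)\leq1+C\eta TK^2\log^6T+\frac{2eK}\eta\leq CK^{3/2}\sqrt T\log^3T .
\]
It remains to construct $X$.

(i) Let $g\sim\N(0,I_d)$, $z=\sqrt{1-\alpha}\,g$ and $X=\mu+(\Sigma-\alpha I_d)^{1/2}g$. Then $\E\bar L_t(X)=\E_q\ell_t$. Each eigenvalue $s\in[\alpha,1]$ of $\Sigma$ satisfies
\[
(\sqrt{1-\alpha}-\sqrt{s-\alpha})^2\leq2(1-s)^2\leq4(s-1-\log s).
\]
Since $2\KL(q,\pi)=|\mu|^2+\sum_s(s-1-\log s)$, this gives
\begin{equation}\label{eq:coupling}
\E|X-z|^2\leq8\KL(q,\pi).
\end{equation}
The norm $|X-z|$ is $1$-Lipschitz in $g$. By (T2), with probability at least $1-1/T$, we have $|X-z|^2\leq16\KL(q,\pi)+4\log T\leq2\alpha K$.

(ii) Let $X$ be a point of $A$ nearest to $z$. The function $\mathrm{dist}(z,A)$ is $1$-Lipschitz and vanishes with probability at least $e^{-\kappa}$. The lower tail in (T2) shows that its mean is at most $\sqrt{2\kappa}$. The upper tail then gives $|X-z|^2\leq4\kappa+4\log T\leq2\alpha K$ with probability at least $1-1/T$.
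\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Run one copy of AVB, tuned as in Corollary~\ref{cor:budget}, for each pair of powers of two $\alpha\in[1/T,1/2]$ and $K\in[\log T,T]$. There are $M=O(\log^2T)$ copies. Choose among their decisions by exponential weights with a uniform prior. By Theorem~\ref{thm:ewa}, applied conditionally on these decisions, this costs at most $\sqrt{(T/2)\log M}$ against each copy.

Given $q$, let $\alpha$ be the largest power of two not exceeding $\min(\lambda_{\min}(\Sigma),1/2)$. Let $K$ be the smallest power of two that is at least $(8\KL(q,\pi)+2\log T)/\alpha$. Then $K\leq32(\KL(q,\pi)+\log T)/\lambda_{\min}(\Sigma)$. If $K>T$ the claim is trivial. Otherwise $(\alpha,K)$ belongs to the grid, and Corollary~\ref{cor:budget}(i) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plain}]
Here $K_*=\eta T=T^{1/4}/\log T$, so the middle term in Theorem~\ref{thm:main} is at most $CT^{3/4}\log T$. The last term is $e\,\E|X-z|^2/(2\alpha\eta)$. The transportation inequality of \citet{talagrand} provides a coupling of $X\sim\rho$ and $z$ with
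\[
\E|X-z|^2\leq2(1-\alpha)\KL\big(\rho,\N(0,(1-\alpha)I_d)\big),
\]
and $\E\bar L_t(X)=\E_q\ell_t$. For Gaussian $q$, use \eqref{eq:coupling} instead.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Let $I_t=[-6,-2]$ if the Gaussian used at round $t$ has a non-negative mean, and $I_t=[2,6]$ otherwise. Let $\ell_t=1-\mathbf 1_{I_t}$. As these Gaussians are deterministic functions of the past losses, this defines a fixed sequence. Among the intervals $[-6,-2]$, $[-2,2]$ and $[2,6]$, the interval $I_t$ is farthest from the mean, so it has mass at most $1/3$. The learner's expected loss is thus at least $2T/3$. One of the two outer intervals is used at least $T/2$ times. The Gaussian $\N(\pm4,1)$ centred on it gives it mass at least $0.95$, and so has loss at most $0.525\,T$. Finally $2/3-0.525>1/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:query}]
Draw $\mu$ uniformly from the ball of radius $8\sqrt d$, and let $\ell_t(\theta)=\mathbf 1\{|\theta-\mu|>2\sqrt d\}$ for all $t$. The Gaussian $q=\N(\mu,I_d)$ has $\KL(q,\pi)\leq32d$, and its loss is at most $T/4$ by Markov's inequality. Consider the run of the algorithm in which every evaluation returns $1$. Its evaluation points are independent of $\mu$, and each lies within $2\sqrt d$ of $\mu$ with probability at most $4^{-d}$. With probability at least $3/4$ none of them does. The true run then coincides with this one and has loss $T$. The regret averaged over $\mu$ is therefore at least $T/2$, and so is the regret for some $\mu$.
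\end{proof}

\end{document}
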